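# Self-Selection as an Instrument: Menus of Contracts for Learning Under Moral Hazard

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multitasking principal–agent problem with homogeneous costs, one linear contract is optimal for every agent. A principal who knows the value of each task therefore gains nothing from a menu of linear contracts. We ask what a menu is worth to a principal who must learn these values. The option an agent picks is an instrument for his hidden effort, and it stays strong however close together the options are. With $d$ tasks, agent diversity $\lambda$, one noisy signal and at most $m$ options, the minimax regret is

$$\Theta\!\left(\frac{d}{\lambda^2L}\log\big(1+\lambda^2L\sqrt T\big)\right),\qquad L=\min\{d,\lfloor\log_2m\rfloor\}.$$

In particular, a second option reduces the regret from order $\sqrt T$ to order $\log T$. We also show that offering a confidence set as the menu gives regret $\widetilde O(d\sqrt T)$ against arbitrary agents, even if each is selected after the menu is posted.

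## 1 INTRODUCTION

Firms and platforms increasingly tune their incentive schemes from data. These data contain noisy performance measures in place of the effort that produced them, so ordinary regression misjudges what each task is worth.

Zuo (2024) studied this difficulty in a version of the multitasking model of Holmström and Milgrom (1991). When costs are homogeneous of degree $k$ and the task values are $\theta^*$, the contract $\theta^*/k$ is optimal for every agent. That paper proposes two instruments for learning $\theta^*$. Randomizing the contract gives regret $\widetilde O(d\sqrt T)$. If agents are diverse and a second independent signal is available, using that signal gives regret $\widetilde O(d/\lambda^2)$. The first instrument distorts effort, and the second may not exist.

Consider a platform that pays creators for views and for new subscribers. It could offer two almost identical plans, one slightly favoring each measure. A creator will take the plan that suits the work he intends to do. His effort hardly changes, but his choice carries information about it, and he makes the choice before the measurement noise is realized.

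This suggests a question. Uniformity makes menus useless for screening agents. How useful are they for learning, and how does the answer depend on their size?

### 1.1 Contributions

We first determine the minimax regret for every menu size, up to constant factors (Theorems 1 and 2). The result has three consequences.

- With one contract and one signal, the regret is $\Theta(d\sqrt T)$ even for diverse agents.
- With two options and one signal, the regret is $O(d\log T/\lambda^2)$. A second signal then improves the minimax regret by at most a constant factor.
- Without menus, the two-signal rate $d/\lambda^2$ of Zuo (2024) is optimal up to logarithms. Menus improve on it by the factor $L$, which can be as large as $d$.

We then drop all distributional and smoothness assumptions. If the menu is a confidence set for the optimal contract, the agent's self-interest selects an optimistic contract, and his choice supplies an instrument. The regret is $\widetilde O(d\sqrt T)$ even when the arriving agent depends on the menu (Theorem 3). In that setting, menus of size subexponential in $d$ incur linear regret (Proposition 1).

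### 1.2 Related Work

**Instrumental Regression in Strategic Settings.** Harris et al. (2022) use a deployed decision rule as an instrument. Della Vecchia and Basu (2023) study online regression when instruments are supplied to the learner. Our model, the uniformity theorem and the diversity assumption come from Zuo (2024). The lower bound there, derived from Shamir (2013), concerns identical agents.

**Menus.** Guruganesh et al. (2023) study the screening value of menus of contracts. The closest learning result is due to Han et al. (2024). They observe that a small spherical menu reveals the direction of an agent's utility gradient, and use this to identify a fixed agent's type. We use their observation in Section 5. They leave open the optimization of the principal's utility during learning, and they do not restrict menu size. Zuo (2026) studies menus in dynamic pricing. The idea that subjects' choices can inform an experimenter about hidden effort appears in the selective trials of Chassang et al. (2012).

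**Bandits and Constrained Estimation.** Section 5 builds on optimism and the determinant argument for linear bandits (Abbasi-Yadkori et al., 2011), although our principal sees neither the available actions nor the chosen one. Our finite menus act like the random sign measurements of Plan and Vershynin (2013). The lower bound combines the van Trees approach to regret (Keskin and Zeevi, 2014) with ideas from estimation under communication and privacy constraints (Barnes et al., 2020; Duchi et al., 2018).

## 2 THE MULTITASKING PROBLEM WITH MENUS

There are $d\ge2$ tasks. An agent exerts effort $a\in\mathbb R^d_+$ at a private cost $c(a)\in\mathbb R_+$. The cost is convex and homogeneous of a known degree $k>1$. Effort produces a signal $x$ with mean $a$ and a benefit $y$ with mean $\langle\theta^*,a\rangle$. The linear contract $\beta$ pays $\langle\beta,x\rangle$. The vector $\theta^*$ is unknown, and we put $\beta^*=\theta^*/k$.

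Norms are Euclidean or operator norms, $\|w\|_V^2=w^\top Vw$, and $\odot$ is the coordinatewise product.

**Agent's Response.** Under $\beta$ the agent obtains $\phi_c(\beta)=\max_a\{\langle\beta,a\rangle-c(a)\}$. We write $a_c(\beta)$ for the maximizer he uses. From a menu he picks a contract maximizing $\phi_c$. Our upper bounds allow arbitrary tie-breaking, and our lower bounds use a fixed lexicographic rule.

**Principal's Utility.** The principal obtains $u_c(\beta)=\langle\theta^*-\beta,a_c(\beta)\rangle$.

**Interaction.** Each round $t=1,\dots,T$ proceeds as follows.

1. The principal posts a compact menu $M_t$ contained in a known feasible set $\mathcal B$.
2. A new agent with cost $c_t$ picks $\beta_t\in M_t$ and exerts effort $a_t=a_{c_t}(\beta_t)$.
3. The principal observes $(\beta_t,x_t,y_t)$.

The regret is $\mathrm{Reg}=\sum_t\ell_t$, where $\ell_t=u_{c_t}(\beta^*)-u_{c_t}(\beta_t)$. The next two assumptions hold throughout.

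**Assumption 1 (Boundedness).** The set $\mathcal B\subset\mathbb R_+^d$ is compact, convex and contained in the unit ball. It contains $\beta^*$ and a known cube $\bar\beta+\frac r{\sqrt d}[-1,1]^d$, where $0<r\le1$. Best responses to contracts in $\mathcal B$ exist and have norm at most one.

**Assumption 2 (Noise).** Condition on everything up to and including the choice of $(\beta_t,a_t)$. Then $y_t-\langle\theta^*,a_t\rangle$ and $\langle w,x_t-a_t\rangle$, for every unit vector $w$, are centered and $\sigma$-subgaussian, where $\sigma\ge1$.

## 3 UNIFORMITY AND SELF-SELECTION

The first part of the following lemma says what a choice reveals. The second is a quantitative form of the uniformity theorem of Zuo (2024).

**Lemma 1.** Suppose an agent picks $\beta$ from a menu $M\ne\{0\}$ and exerts effort $a$.

(i) We have $a\neq0$, and $\beta$ maximizes $\langle\cdot,a\rangle$ over $M$.

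(ii) The function $\phi_c$ is $1$-Lipschitz on $\mathcal B$. The loss $\ell=u_c(\beta^*)-u_c(\beta)$ satisfies

$$0\le\ell=k\big[\phi_c(\beta^*)-\phi_c(\beta)+\langle\beta-\beta^*,a\rangle\big]\le k\langle\beta-\beta^*,a-a_c(\beta^*)\rangle.$$

*Proof.* Since $k>1$, a suitable small effort earns positive utility under any nonzero contract, so $a\ne0$. The agent could switch contracts while keeping his effort, which gives the rest of (i).

The function $s\mapsto s\langle\beta,a\rangle-s^kc(a)$ is maximized at $s=1$. Hence $\langle\beta,a\rangle=kc(a)$ and

$$u_c(\beta)=k\big[\phi_c(\beta)+\langle\beta^*-\beta,a\rangle\big].$$

Likewise $u_c(\beta^*)=k\phi_c(\beta^*)$, which proves the identity. Both inequalities and the Lipschitz bound follow from $\phi_c(\beta'')\ge\phi_c(\beta')+\langle\beta''-\beta',a_c(\beta')\rangle$, valid for all $\beta',\beta''\in\mathcal B$. ∎

**Remark 1.** Since $\ell\ge0$, no menu outperforms the single contract $\beta^*$. Every gain from menus below is a gain in learning.

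## 4 LEARNING WITH THE AGENT'S CHOICE AS AN INSTRUMENT

In this section, costs are drawn independently from an unknown distribution, and each menu has at most $m\in\{1,2,\dots,\infty\}$ options.

**Assumption 3.** The following hold for known $H>0$, $\alpha\in(0,1]$ and $\lambda>0$.

(a) *Smoothness.* Each agent's best response is unique and $H$-Lipschitz on $\mathcal B$.

(b) *Responsiveness.* The mean response $\bar a=\mathbb E a_c$ satisfies $\langle\bar a(\beta)-\bar a(\beta'),\beta-\beta'\rangle\ge\alpha\|\beta-\beta'\|^2$ on $\mathcal B$.

(c) *Diversity.* For all $\beta\in\mathcal B$, $\mathbb E[a_c(\beta)a_c(\beta)^\top]\succeq\lambda I$.

Taking traces shows that $\lambda\le1/d$. Define

$$L=\min\{d,\lfloor\log_2m\rfloor\},\qquad\Lambda=\lambda^2L,\qquad\Psi(\Lambda)=\frac d\Lambda\log\big(1+\Lambda\sqrt T\big),$$

with $\Psi(0)=d\sqrt T$ by continuity.

### 4.1 Upper Bound

By Assumption 2, any square-integrable vector $z_t$ determined by the menu and the agent's choice satisfies the moment condition

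$$\mathbb E\big[z_t(y_t-\langle\theta^*,x_t\rangle)\big]=0.$$

Algorithm 1 solves this condition by stochastic approximation. In each round it uses either a random perturbation or a menu, whichever guarantees the stronger instrument. Its parameters are

$$\epsilon_t=\min\{1,\sqrt d\,t^{-1/4}\},\qquad \epsilon'_t=\min\Big\{t^{-1/2},\frac{\lambda}{12H\sqrt d}\Big\},$$

$$s_t^{\rm P}=\frac{\alpha r\epsilon_t}{\pi d},\qquad s^{\rm M}=\frac\lambda2\sqrt{\frac Ld},\qquad s_t=\max\{s_t^{\rm P},s^{\rm M}\},\qquad Q_t=1+\sum_{j<t}s_j^2.$$

**Algorithm 1: Self-selection as the instrument.** Start from $\mu_1=\bar\beta$. In round $t$:

1. *Perturbation round, if $s_t^{\rm P}\ge s^{\rm M}$.* Draw $\xi\in[-1,1]^d$ with independent coordinates of density $f(s)=\cos^2(\pi s/2)$. Post the single contract $(1-\epsilon_t)\mu_t+\epsilon_t(\bar\beta+r\xi/\sqrt d)$. Set $z_{t,i}=\tan(\pi\xi_i/2)/\sqrt d$.
2. *Menu round, otherwise.* Draw uniformly random orthonormal vectors $g_1,\dots,g_L$. Offer the $2^L$ contracts
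$$(1-\epsilon_t')\mu_t+\epsilon_t'\big(\bar\beta+rz/\sqrt d\big),\qquad z=L^{-1/2}(\pm g_1\pm\dots\pm g_L).$$
Let $z_t$ be the vector $z$ of the chosen option.
3. With $\Pi_{\mathcal B}$ denoting Euclidean projection, set
$$\mu_{t+1}=\Pi_{\mathcal B}\Big(\mu_t+\frac{s_t}{Q_{t+1}}\,z_t\big(y_t/k-\langle\mu_t,x_t\rangle\big)\Big).$$

All posted contracts lie in $\mathcal B$ by convexity. A menu can be presented to the agent as $L$ binary choices.

**Theorem 1.** Under Assumption 3, Algorithm 1 satisfies $\mathbb E\,\mathrm{Reg}\le C\Psi(\Lambda)$ for all $T$, where $C$ depends only on $k,\sigma,r,H,\alpha$. The same bound holds for $\mathbb E\sum_t\|\beta_t-\beta^*\|^2$.

The main step is a bound on the strength of the instrument. Let $\mathbb E_t$ denote expectation given the rounds before $t$.

**Lemma 2.** We have $\mathbb E_t\|z_t\|^2=1$, and $\mathbb E_t[\langle w,z_t\rangle\langle w,a_t\rangle]\ge s_t$ for every unit vector $w$.

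*Proof.* In a perturbation round, $\mathbb E_t\|z_t\|^2=\int_{-1}^1\sin^2(\pi s/2)\,ds=1$. The density $f$ vanishes at $\pm1$ and satisfies $f'(s)=-\pi\tan(\pi s/2)f(s)$. Since $\bar a$ is Lipschitz, integration by parts and Assumption 3(b) give

$$\mathbb E_t[\langle w,z_t\rangle\langle w,a_t\rangle]=\frac{r\epsilon_t}{\pi d}\,\mathbb E_t\big[w^\top D\bar a(\beta_t)w\big]\ge s_t^{\rm P}.$$

In a menu round, $\|z_t\|=1$. We use two standard facts. For $g$ uniform on the unit sphere and any unit vector $v$,

$$\mathbb E[\operatorname{sign}(\langle g,v\rangle)g]=\gamma_dv\ \text{ with }\ \gamma_d\ge\sqrt{\tfrac2{\pi d}},\qquad\Pr(|\langle g,v\rangle|\le s)\le s\sqrt d.\tag{1}$$

Write the options as $\nu+hz$, where $h=r\epsilon_t'/\sqrt d\le\lambda/(12Hd)$. The vector $a^0=a_{c_t}(\nu)$ is nonzero and independent of the $g_i$, and $\|a_t-a^0\|\le Hh$. Put $z^0=L^{-1/2}\sum_i\operatorname{sign}(\langle g_i,a^0\rangle)g_i$. By (1), diversity and $\|a^0\|\le1$,

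$$\mathbb E_t[\langle w,z^0\rangle\langle w,a^0\rangle]=\gamma_d\sqrt L\;\mathbb E_t\frac{\langle w,a^0\rangle^2}{\|a^0\|}\ge\frac{3\lambda}4\sqrt{\frac Ld}.$$

By Lemma 1(i), $z_t$ maximizes $\langle z,a_t\rangle$. Its $i$-th sign can therefore differ from that of $z^0$ only if $|\langle g_i,a^0\rangle|\le Hh$. Let $N$ count the differing signs. Then $\|z_t-z^0\|\le2N/\sqrt L$, and (1) gives $\mathbb E_t[N\mid a^0]\le LHh\sqrt d/\|a^0\|$. Replacing $(z^0,a^0)$ by $(z_t,a_t)$ thus changes the expectation by at most

$$Hh+\mathbb E_t\big[\|a^0\|\,\|z_t-z^0\|\big]\le3Hh\sqrt{Ld}\le\frac\lambda4\sqrt{\frac Ld}.$$

What remains is at least $s^{\rm M}$. ∎

*Proof of Theorem 1.* Let $e_t=\mathbb E\|\mu_t-\beta^*\|^2$ and $\Gamma=4+4\sigma^2$. Given everything up to the agent's choice, the residual $y_t/k-\langle\mu_t,x_t\rangle$ has mean $\langle\beta^*-\mu_t,a_t\rangle$ and second moment at most $\Gamma$. Projection does not increase the distance to $\beta^*$, so Lemma 2 gives

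$$e_{t+1}\le\Big(1-\frac{2s_t^2}{Q_{t+1}}\Big)e_t+\frac{\Gamma s_t^2}{Q_{t+1}^2}.$$

The coefficient of $e_t$ is nonnegative because $s_t\le1$. If $e_t\le\Gamma/Q_t$, it follows that

$$e_{t+1}\le\frac{\Gamma}{Q_t}\Big(1-\frac{s_t^2}{Q_{t+1}}\Big)=\frac\Gamma{Q_{t+1}}.$$

We always have $e_t\le4$, and $s_t$ is nonincreasing. Induction therefore yields $e_t\le\min\{4,\Gamma/(ts_t^2)\}$.

Using $s_t\ge s_t^{\rm P}$ for $t\ge d^2$, and $e_t\le4$ otherwise, gives $e_t=O(d/\sqrt t)$. When $\Lambda>0$, using $s_t\ge s^{\rm M}$ gives $e_t=O(d/(\Lambda t))$. Hence $e_t=O(d/(\sqrt t+\Lambda t))$.

The same bound holds for $\|\beta_t-\mu_t\|^2$. In a perturbation round this quantity is at most $4d/\sqrt t$, and $s^{\rm M}\le s_t^{\rm P}$ forces $\Lambda t\le\sqrt t$. In a menu round it is at most $4/t$, and $\Lambda\le1$. Therefore

$$\mathbb E\sum_t\|\beta_t-\beta^*\|^2=O\Big(\int_0^T\frac{d}{\sqrt s+\Lambda s}\,\mathrm ds\Big)=O(\Psi(\Lambda)).$$

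Finally, $\ell_t\le kH\|\beta_t-\beta^*\|^2$ by Lemma 1(ii). ∎

**Remark 2.** The strength of a perturbation is proportional to its size, whereas $s^{\rm M}$ does not shrink with the menu's diameter. This is why menus give logarithmic regret. For $m\ge2$ one may also use only menu rounds, with $s_t=s^{\rm M}$. The same proof then gives regret $O(d\log(eT)/\Lambda)$ without Assumption 3(b).

### 4.2 Lower Bound

All our lower bounds use

$$k=2,\qquad\varrho=\frac1{2\sqrt d},\qquad\mathcal B=[\varrho/2,\varrho]^d,\tag{2}$$

for which $r=1/8$. A *diagonal type* $\kappa\in(0,3/2]^d$ has cost $\sum_ia_i^2/(2\kappa_i)$. His effort is $\kappa\odot\beta$, and the principal's loss is $\sum_i\kappa_i(\beta_i-\beta_i^*)^2$.

**Theorem 2.** There are absolute constants $c_0>0$ and $\sigma$ for which the following holds in setting (2). Let $0<\lambda\le1/(128d)$ and $T\ge d^2$. For every algorithm with at most $m$ options per round, some instance with diagonal types satisfies Assumptions 1–3, with $H=3/2$ and $\alpha=1/2$, and has

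$$\mathbb E\,\mathrm{Reg}\ge c_0\Psi(\lambda^2L).$$

If the algorithm also observes a second conditionally independent signal, the bound holds with $\max\{L,1\}$ in place of $L$.

The proof is in Appendix B. It shows that the information gained in a round is controlled by the loss in that round plus a term proportional to $\lambda^2L$.

**Remark 3.** Since $\ell_t\le\frac32\|\beta_t-\beta^*\|^2$ for diagonal types, the bound also applies to the squared-error regret used by Zuo (2024).

## 5 ARBITRARY AGENTS: THE CONFIDENCE SET AS A MENU

We now drop Assumption 3. An adversary who knows $\theta^*$ and the history selects $c_t$ after seeing $M_t$. This covers markets in which the posted terms affect who applies. The benchmark remains the best contract for each agent who actually arrives.

Suppose the menu contains $\beta^*$. The agent's choice then ensures $\phi_{c_t}(\beta_t)\ge\phi_{c_t}(\beta^*)$, and Lemma 1 gives $\ell_t\le k\langle\beta_t-\beta^*,a_t\rangle$. Thus the agent performs the optimistic step of a bandit algorithm, using a cost function that only he knows. If the menu is slightly rounded, his choice also reveals the direction of his effort. Its magnitude stays hidden.

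**Algorithm 2: The confidence set as the menu.** Given $\delta\in(0,1)$, set

$$\eta=\big(12\sigma\sqrt{T\log(6d/\delta)}\big)^{-1},\quad\epsilon=1/T,\quad h=\epsilon r/\sqrt d,\quad V_1=I,\quad b_1=0.$$

In round $t$:

1. Let $C_t=\{\beta\in\mathcal B:\|\beta-V_t^{-1}b_t\|_{V_t}\le3\}$ and $K_t=(1-\epsilon)C_t+\epsilon\bar\beta$.
2. Offer all contracts within distance $h$ of $K_t$. These lie in $\mathcal B$.
3. Set $v_t=(\beta_t-\Pi_{K_t}\beta_t)/h$ and $z_t=v_t/\|v_t\|_{V_t^{-1}}$.
4. Set $V_{t+1}=V_t+\eta\langle v_t,x_t\rangle z_tv_t^\top$ and $b_{t+1}=b_t+\eta z_ty_t/k$.

If $V_t$ is ever not positive definite, or $C_t$ is empty, post $\bar\beta$ from then on.

The center $V_t^{-1}b_t$ is a regularized instrumental regression estimate of $\beta^*$, with instrument $z_t$.

**Theorem 3.** Against any such adversary, with probability at least $1-\delta$, Algorithm 2 satisfies

$$\mathrm{Reg}\le576\,k\sigma d\sqrt{T\log(6d/\delta)}\,\log(T+1)+4k.$$

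The proof is in Appendix C. Theorem 2, with $m=\infty$ and small $\lambda$, shows that the rate is optimal up to logarithms for $T\ge d^2$. Small menus cannot achieve even sublinear regret.

**Proposition 1.** In setting (2), even without noise, an adversary who sees the menu can force $\mathbb E\,\mathrm{Reg}=\Omega(T)$ in either of the following cases:

(i) $m=1$, using only diagonal types;

(ii) $d$ is even and $m\le\frac12e^{d/49}$, using piecewise quadratic costs.

*Proof.* (i) Against $\beta_t$, send the type $\kappa_i=\varrho/(2\beta_{t,i})\in[1/2,1]$. Effort is always $\varrho\mathbf 1/2$, so the observations reveal only $\langle\beta^*,\mathbf 1\rangle$. The set $\mathcal B$ contains two points with equal coordinate sums at distance $\Omega(1)$. Since $\ell_t\ge\frac12\|\beta_t-\beta^*\|^2$, one of them gives linear regret.

(ii) Pair the tasks, and let $I$ contain one uniformly random task from each pair. Set $\beta_i^*=\varrho$ on $I$ and $\beta_i^*=\varrho/2$ elsewhere. Define

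$$P_0=d^{-1/2}[0,1]^d,\qquad P_I=\operatorname{conv}\Big(P_0\cup\tfrac74\{a\in P_0:\operatorname{supp}a\subseteq I\}\Big).$$

Type $P$ has cost $\frac12(\min\{s\ge0:a\in sP\})^2$. Writing $h_P(\beta)=\max_{a\in P}\langle\beta,a\rangle$, his utility is $\frac12h_P(\beta)^2$. His effort is $h_P(\beta)$ times a maximizing point of $P$, and has norm at most one.

Call a menu *blind* if every option satisfies $\sum_{i\in I}\beta_i<\frac47\sum_i\beta_i$. On a blind menu, $P_I$ and $P_0$ pick the same option and effort. The adversary sends $P_I$ on blind menus and $P_0$ otherwise. Behavior is therefore always that of $P_0$, whose effort is parallel to $\mathbf 1$. Since $\langle\beta^*,\mathbf 1\rangle$ does not depend on $I$, all observations and menus are independent of $I$.

For fixed $\beta$, the quantity $\sum_{i\in I}\beta_i-\frac12\sum_i\beta_i$ is a sum of $d/2$ independent centered terms bounded by $\varrho/4$. A violation of blindness requires it to reach $d\varrho/28$, which by Hoeffding's inequality has probability at most $e^{-d/49}$. So each menu is blind with probability at least $1/2$.

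On a blind menu the principal earns what she would earn from $P_0$, which is at most $h_{P_0}(\beta^*)^2=(3/8)^2$. The benchmark is $h_{P_I}(\beta^*)^2=(7/16)^2$. Averaging over $I$ gives regret at least $13T/512$. ∎

## 6 CONCLUSION

Under homogeneous costs, a menu of linear contracts has no screening value but substantial statistical value. One binary choice replaces a second measurement of every task, and $L$ binary choices divide the coefficient of $\log T$ by $L$. A confidence set offered as a menu handles arbitrary agents.

Our analysis assumes that agents optimize exactly and that the principal knows $k$. Algorithm 1 also uses a known lower bound on diversity. It remains open how the value of a menu changes when agents ignore small differences between options, or when options may include fixed salaries.

# Supplementary Materials

## A ESTIMATION AND CONCENTRATION TOOLS

**Lemma 3 (van Trees; see Gill and Levit, 1995).** Let $\omega\in\mathbb R^n$ have independent coordinates. Suppose each has a smooth density on a compact interval, vanishing at the endpoints, with Fisher information $I_0$. Suppose the likelihood of the data, relative to a fixed probability measure, is bounded away from zero and is continuously differentiable in $\omega$ with bounded derivative. If $\mathcal I(\omega)$ is the Fisher information matrix of the data, then every estimator satisfies

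$$\mathbb E\|\hat\omega-\omega\|^2\ge\frac{n^2}{\mathbb E\operatorname{tr}\mathcal I(\omega)+nI_0}.$$

The next lemma adapts the method of Ahlswede and Winter (2002) to a growing normalization.

**Lemma 4.** Let $W_t,A_t$ be symmetric $n\times n$ matrices adapted to a filtration $(\mathcal F_t)$, with $0\prec W_t\preceq W_{t+1}$ and $\|W_t^{-1/2}A_tW_t^{-1/2}\|\le2$. Let the scalar $\zeta_t$ be $\mathcal F_{t+1}$-measurable, and centered and $\varsigma$-subgaussian given $\mathcal F_t$. Put

$$N_t=W_t^{-1/2}\Big(\sum_{s<t}\zeta_sA_s\Big)W_t^{-1/2}.$$

With probability at least $1-\delta$, we have $\|N_t\|\le\varsigma\sqrt{8T\log(2n/\delta)}$ for all $t\le T+1$.

*Proof.* Let $\tilde A_t=W_t^{-1/2}A_tW_t^{-1/2}$ and $P=W_{t+1}^{-1/2}W_t^{1/2}$. Then $\|P\|\le1$ and $N_{t+1}=P(N_t+\zeta_t\tilde A_t)P^\top$. Multiplication by a contraction increases no singular value, so for $q>0$,

$$\operatorname{tr}\cosh(qN_{t+1})\le\operatorname{tr}\cosh\big(q(N_t+\zeta_t\tilde A_t)\big).$$

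Diagonalizing $\tilde A_t$ shows that $\mathbb E[e^{\pm q\zeta_t\tilde A_t}\mid\mathcal F_t]\preceq e^{2q^2\varsigma^2}I$. By the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$, the process $e^{-2q^2\varsigma^2(t-1)}\operatorname{tr}\cosh(qN_t)$ is a nonnegative supermartingale starting at $n$. The maximal inequality gives

$$\Pr\Big(\max_{t\le T+1}\|N_t\|\ge x\Big)\le2n\,e^{2q^2\varsigma^2T-qx}.$$

Take $q=x/(4\varsigma^2T)$, with $x$ the stated bound. ∎

## B PROOF OF THEOREM 2

Here $c$ and $C$ denote positive absolute constants. Let $\Lambda'=0$ if $m=1$ and there is one signal. Otherwise let $\Lambda'=\lambda^2\max\{L,1\}$. We must prove a lower bound of $c\Psi(\Lambda')$.

**The parameters.** Let $n=\lfloor d/2\rfloor$. For $\omega\in[\pi/6,\pi/3]^n$, set

$$(\beta^*_{2i-1},\beta^*_{2i})=\varrho(\cos\omega_i,\sin\omega_i).$$

If $d$ is odd, set $\beta_d^*=\varrho$. Then $\beta^*\in\mathcal B$. The vectors $\partial\beta^*/\partial\omega_i$ have norm $\varrho$ and are orthogonal to each other and to $\beta^*$. So for every fixed vector $b$ and every scalar $s$,

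$$\|\nabla_\omega\langle\beta^*,b\rangle\|^2\le\varrho^2\|b-s\beta^*\|^2.\tag{3}$$

Diagonal types have $\|a\|\le3/4$. Given effort, let $y\in\{\pm1\}$ have mean $2\langle\beta^*,a\rangle\in[0,3/4]$, independently of the signals.

**Lemma 5.** One can choose type and signal distributions satisfying the assumptions of Theorem 2 such that, for every $\omega$ and every menu with at most $m$ options:

(i) the Fisher information of one round has trace at most $C\varrho^2(\mathbb E\ell+d\Lambda')$;

(ii) $\mathbb E\ell\ge\frac12\|\beta^0-\beta^*\|^2$, where $\beta^0$ is the option that type $\kappa=\mathbf 1$ would pick.

*Proof.* Let $O$ consist of the chosen option $\beta$ and the signals. In both constructions below, the law of $O$ does not depend on $\omega$. With $F=\mathbb E[y\mid O]\in[0,3/4]$, the trace in (i) is then

$$\mathbb E\frac{\|\nabla_\omega F\|^2}{1-F^2}\le\frac{16}7\,\mathbb E\|\nabla_\omega F\|^2.\tag{4}$$

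Let $\xi$ be uniform on $\{\pm1\}^d$.

*Case 1: one option and one signal.* Put $\kappa_i=1+\tau_i\xi_i$, where $\tau_i^2=\varrho/(8\beta_i^*)\in[1/8,1/4]$. Then $\bar a(\beta)=\beta$ and

$$\mathbb E[aa^\top]\succeq\operatorname{diag}(\tau_i^2\beta_i^2)\succeq\frac{I}{128d}.$$

Given effort, let the $x_i\in\{\pm1\}$ be independent with means $a_i$. Unconditionally they are independent with means $\beta_i$, whatever $\omega$ is. Bayes' rule gives $\mathbb E[\xi_i\mid x]=\tau_i\beta_ix_i/(1+\beta_ix_i)$, so

$$F=2\langle\beta^*,\beta\rangle+\frac\varrho4\sum_i\frac{\beta_i^2x_i}{1+\beta_ix_i}.$$

The second term does not depend on $\omega$. Since $\mathbb E\ell=\|\beta-\beta^*\|^2$, part (i) follows from (3) and (4), and part (ii) is immediate.

*Case 2: all other cases.* It suffices to treat two signals, since discarding one cannot increase Fisher information. Let $p=128\lambda d\le1$. Independently of $\xi$, draw $(\chi,S)$ equal to $(0,1)$, $(1,1)$ or $(1,p)$, with respective probabilities $1/2$, $p/2$ and $(1-p)/2$. Put

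$$\kappa=S(\mathbf 1+\chi\xi/2).$$

The first group gives $\alpha=1/2$ and part (ii). The second group gives $\mathbb E[aa^\top]\succeq\frac p8\operatorname{diag}(\beta_i^2)\succeq\lambda I$.

Given effort $a$, draw each signal independently with density

$$1+\tfrac12\|a\|\operatorname{sign}\langle x,a\rangle$$

relative to $N(0,2\pi I)$. Its mean is $a$. The density lies in $[1/2,3/2]$, so the signal is subgaussian with an absolute constant.

Let $\psi=\mathbb E[\chi S\xi\mid O]$, and let $q_\beta$ be the probability that option $\beta$ is chosen. The joint likelihood of the two signals varies across types by a factor of at most $9$. Rescaling $\kappa$ does not change the agent's ranking of contracts, so his choice depends only on $(\chi,\xi)$. Moreover, $\mathbb E[\chi S\mid\chi,\xi]\le2p$. For every unit vector $w$, these facts give

$$\langle w,\psi\rangle\le9\,\mathbb E\big[\chi S|\langle w,\xi\rangle|\ \big|\ \beta\big]\le18p\,\mathbb E\big[|\langle w,\xi\rangle|\ \big|\ \beta\big].$$

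Since $\mathbb Ee^{\langle w,\xi\rangle^2/4}\le\sqrt2$, Jensen's inequality gives $\mathbb E[\langle w,\xi\rangle^2\mid\beta]\le4\log(\sqrt2/q_\beta)$. Also $\langle w,\xi\rangle^2\le d$. Take the supremum over $w$ and average over $O$. The choice has entropy at most $\log m$, so

$$\mathbb E\|\psi\|^2\le324p^2\min\{d,\,4\log(\sqrt2m)\}\le Cd^2\Lambda'.\tag{5}$$

Now $F=2\langle\beta^*,\hat a\rangle$, where $\hat a=\hat S\beta+\frac12\beta\odot\psi$ and $\hat S=\mathbb E[S\mid O]\le1$. Neither $\hat a$ nor $\hat S$ depends on $\omega$. Applying (3) with $s=\hat S$ gives

$$\|\nabla_\omega F\|^2\le8\varrho^2\Big(\hat S\|\beta-\beta^*\|^2+\frac{\varrho^2}4\|\psi\|^2\Big).$$

Since $S\le2\kappa_i$ for every $i$, we have $\mathbb E[\hat S\|\beta-\beta^*\|^2]\le2\mathbb E\ell$. Combining this with (4), (5) and $\varrho^2=1/(4d)$ proves (i). ∎

**Completing the proof.** Give the $\omega_i$ independent densities proportional to $\cos^2(6(\omega_i-\pi/4))$, for which $I_0=144$. Let $R$ be the algorithm's expected regret under this prior.

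Include the algorithm's random seed in the history. The likelihood of the history depends on $\omega$ only through the factors $1+y_sF_s\in[1/4,7/4]$, so Lemma 3 applies. By the chain rule for Fisher information and Lemma 5(i), the information in the history before round $t$ has expected trace at most $C\varrho^2(R+(t-1)d\Lambda')$.

The option $\beta_t^0$ is a function of this history. Let $\hat\omega$ minimize $\|\beta^*(\hat\omega)-\beta_t^0\|$. Comparing chords with arcs gives

$$\frac\varrho2\|\hat\omega-\omega\|\le\|\beta^*(\hat\omega)-\beta^*(\omega)\|\le2\|\beta_t^0-\beta^*(\omega)\|.$$

By Lemma 5(ii) and Lemma 3,

$$\mathbb E\ell_t\ge\frac{\varrho^2}{32}\cdot\frac{n^2}{C\varrho^2(R+(t-1)d\Lambda')+144n}\ge\frac{cd^2}{R+d^2+(t-1)d\Lambda'}.$$

If $R\ge d\sqrt T$, we are done, because $\Psi(\Lambda')\le d\sqrt T$. Otherwise $R+d^2\le2d\sqrt T$, and summing over $t$ gives

$$R\ge\frac c2\int_0^T\frac{d}{\sqrt T+\Lambda's}\,\mathrm ds=\frac c2\Psi(\Lambda').$$

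Some $\omega$ has expected regret at least $R$. ∎

## C PROOF OF THEOREM 3

**The choice reveals the direction of effort.** By Lemma 1(i), $a_t\neq0$ and $\beta_t$ maximizes $\langle\cdot,a_t\rangle$ over the $h$-neighborhood of $K_t$. Thus $\beta_t=q+ha_t/\|a_t\|$, where $q$ maximizes the same function over $K_t$. Since $K_t$ is convex, $q=\Pi_{K_t}\beta_t$. Hence

$$v_t=a_t/\|a_t\|,\qquad z_t=a_t/\|a_t\|_{V_t^{-1}}.$$

**The confidence sets are valid.** Define $W_t=I+\eta\sum_{s<t}z_sa_s^\top$. Each summand is symmetric and positive semidefinite. The updates give

$$V_t-W_t=\eta\sum_{s<t}\langle v_s,x_s-a_s\rangle z_sv_s^\top,\qquad b_t-V_t\beta^*=-\beta^*+G_t,$$

where

$$G_t=\eta\sum_{s<t}\zeta_sz_s,\qquad\zeta_s=y_s/k-\langle v_s,x_s\rangle\langle v_s,\beta^*\rangle.$$

Let $\mathcal F_s$ contain everything up to the agent's choice of $(\beta_s,a_s)$. Because $a_s=\langle v_s,a_s\rangle v_s$, the variable $\zeta_s$ is centered and $2\sigma$-subgaussian given $\mathcal F_s$.

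Call round $t$ *good* if

$$\tfrac12W_t\preceq V_t\preceq\tfrac32W_t\qquad\text{and}\qquad\|G_t\|_{W_t^{-1}}\le\tfrac12.$$

In a good round,

$$\|V_t^{-1}b_t-\beta^*\|_{V_t}=\|G_t-\beta^*\|_{V_t^{-1}}\le\tfrac32\sqrt2<3.$$

So $\beta^*\in C_t$, and the algorithm does not default to $\bar\beta$. In addition, $\|z_t\|_{W_t^{-1}}\le\sqrt{3/2}$ and $\|v_t\|_{W_t^{-1}}\le1$.

Round 1 is good. Freeze all processes at the first round that is not good, and apply Lemma 4 twice, each time with failure probability $\delta/2$.

- First use the matrices $z_tv_t^\top$, the normalization $W_t$ and the noise $\langle v_t,x_t-a_t\rangle$.
- Then use the matrices $\begin{pmatrix}0&z_t\\z_t^\top&0\end{pmatrix}$, the normalization $\operatorname{diag}(W_t,1)$ and the noise $\zeta_t$.

With probability at least $1-\delta$, both $\|W_t^{-1/2}(V_t-W_t)W_t^{-1/2}\|$ and $\|G_t\|_{W_t^{-1}}$ stay below

$$2\eta\sigma\sqrt{8T\log(6d/\delta)}<\tfrac12.$$

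On this event there is no first bad round, so every round is good. We work on this event from now on.

**The loss in one round.** The menu contains $(1-\epsilon)\beta^*+\epsilon\bar\beta$, so $\phi_{c_t}(\beta_t)\ge\phi_{c_t}(\beta^*)-2\epsilon$. Also, $\beta_t$ is within distance $2\epsilon$ of $C_t$, and $C_t$ has diameter at most $6$ in the $V_t$-norm. Lemma 1(ii) gives

$$\ell_t\le k\big(6\|a_t\|_{V_t^{-1}}+4\epsilon\big).\tag{6}$$

**Summing the losses.** By the matrix determinant lemma and $V_t\succeq W_t/2$,

$$\frac{\det W_{t+1}}{\det W_t}=1+\eta\frac{\|a_t\|^2_{W_t^{-1}}}{\|a_t\|_{V_t^{-1}}}\ge1+\frac\eta2\|a_t\|_{V_t^{-1}}.$$

We have $\eta\le1$ and $\|a_t\|_{V_t^{-1}}\le\sqrt2$. Since $\log(1+s)\ge s/2$ on $[0,1]$,

$$\sum_t\|a_t\|_{V_t^{-1}}\le\frac4\eta\log\det W_{T+1}.$$

Finally, $\|z_t\|^2\le\|V_t\|\le\frac32\|W_t\|$, which implies $\|W_{t+1}\|^{1/2}\le\|W_t\|^{1/2}+1$. Thus $\log\det W_{T+1}\le2d\log(T+1)$. Summing (6) yields

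$$\mathrm{Reg}\le\frac{48kd\log(T+1)}\eta+4k,$$

which is the stated bound. ∎
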